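# Uniform Approximation of Matérn Gaussian Processes in Fixed Dimension by Ensembles of Polynomial Binary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary tree kernels allow exact Gaussian process (GP) regression in log-linear time, and they have been treated as rivals to the Matérn kernel. We show that, for any fixed dimension and smoothness, the Matérn GP is a uniform limit of ensembles of binary tree GPs whose nodes carry polynomials instead of constants. For each $\varepsilon$, we give $\tilde O(1/\varepsilon)$ translates of one tree kernel, chosen without seeing the data. The average of their precision matrices is within a factor $1\pm\varepsilon$ of the Matérn precision matrix, for every finite set of distinct inputs and every noise level, including zero. The product-of-experts prediction of the ensemble therefore matches every Matérn predictive variance to relative error $O(\varepsilon)$. Under the Matérn prior, it matches the predictive mean to $O(\varepsilon)$ predictive standard deviations in root mean square. For fixed $\varepsilon$ and noise variance $1/n$, predicting at $m$ locations from $n$ data points takes $O((n+m)\log n)$ arithmetic operations. The constants depend on the dimension and smoothness, and are very large.

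## 1 Introduction

Regression with a Matérn GP naïvely costs $O(n^3)$. Cohen, Daulton and Osborne [1] avoid this cost with a kernel that depends only on how many leading bits two inputs share. Their kernel beats the Matérn kernel on some datasets and loses on others, and an ensemble of trees often beats a single tree. They leave open how to tell which kind of kernel suits a dataset.

The two kinds look incompatible. A tree treats two points on opposite sides of a top-level cut as independent, however close they are. A Matérn GP uses such a pair to estimate a derivative, and combines it with other clusters at other scales. It is natural to hope that averaging over translated trees repairs this. But a large dataset has close pairs across the cuts of every tree, and inverting an ill-conditioned kernel matrix can magnify the damage.

We show that averaging does repair it, given two changes. Each node must carry a random polynomial, and we average precision matrices. Fix the dimension $d$ and the smoothness $\nu$. Let $K$ be the Matérn kernel matrix, $T_\tau$ the matrix of the $\tau$-th tree, and $\Lambda$ a diagonal noise covariance. With $N=\tilde O(1/\varepsilon)$ trees,

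$$(1-\varepsilon)(K+\Lambda)^{-1}\ \preceq\ \frac1N\sum_{\tau}(T_\tau+\Lambda)^{-1}\ \preceq\ (1+\varepsilon)(K+\Lambda)^{-1}. \tag{1}$$

The same trees work whenever $K+\Lambda$ is invertible. Neither their number nor their polynomial degree depends on the number of points, their arrangement, or the noise.

This gives a simple regression method: run each tree once, and weight its prediction by its precision. It also gives a partial answer to the question in [1]. Up to a factor $1\pm\varepsilon$, the data-fit term of the Matérn likelihood is the data-fit term of one polynomial tree kernel, averaged over translations.

The proof rests on a finiteness principle. To bound the Sobolev norm needed to fit a dataset, it is enough to fit a bounded number of points at a time, provided all the fits obey one common local budget. Any bounded set of points is handled correctly by all but a bounded number of the trees.

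There are several limitations. The constants are far too large to guide practice, so the result does not explain the high-dimensional experiments in [1]. The cost is polynomial in $1/\varepsilon$, with an exponent linear in $d$. We count exact arithmetic operations, and we report no experiments.

## 2 Preliminaries

Fix $d\ge1$ and $\nu>0$. Put $s=\nu+d/2$ and $M=\lfloor s\rfloor+1$. Constants $C$, and those implied by $\lesssim$ and $O$, depend only on $d$ and $\nu$. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

We observe $y\in\mathbb R^n$ at $x_1,\dots,x_n\in\mathbb R^d$, with noise covariance $\Lambda=\operatorname{diag}(\lambda_i)\succeq0$. We call this a *design* if the points with $\lambda_i=0$ are distinct. For a kernel matrix $A$, write $\|y\|_A^2=y^\top(A+\Lambda)^{-1}y$. If $A_{ii'}=\langle\Phi_i,\Phi_{i'}\rangle$ in a Hilbert space, then

$$\|y\|_A^2=\min\big\{|c|^2+|e|^2:\ y_i=\langle c,\Phi_i\rangle+\sqrt{\lambda_i}\,e_i\text{ for all }i\big\}. \tag{2}$$

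The Matérn kernel [2] is a mixture of Gaussian kernels:

$$k(x,x')=\frac2{\Gamma(\nu)}\int_0^\infty t^{2\nu-1}e^{-t^2}e^{-|x-x'|^2/4t^2}\,dt=\int\gamma_\theta(x)\gamma_\theta(x')\,d\theta. \tag{3}$$

Here $\gamma(x)=e^{-|x|^2/2}$. An *atom* $\theta=(t,z)$ has $\gamma_\theta(x)=\gamma((x-z)/t)$, and

$$d\theta=2\pi^{-d/2}\Gamma(\nu)^{-1}\,t^{2\nu-d-1}e^{-t^2}\,dz\,dt.$$

The spectral density of $k$ is proportional to $(1+|\xi|^2)^{-s}$, so its reproducing kernel Hilbert space is the Sobolev space $H^s(\mathbb R^d)$. Other amplitudes and lengthscales reduce to this case by rescaling the data.

## 3 Polynomial tree kernel

Tile $\mathbb R^d$ by equal half-open cubes, the level-$0$ *cells*. Halving a level-$j$ cell along each coordinate in turn gives the level-$(j+1)$ cells. So each level-$0$ cell is the root of a binary tree, and one level corresponds to $d$ bits.

Let $x^{\le j}$ be the level-$j$ cell containing $x$. Let $x^{>j}\in[-\frac12,\frac12)^d$ be the position of $x$ relative to the centre of that cell, in units of its side. The bracket $[\![\cdot]\!]$ is $1$ for a true statement and $0$ otherwise.

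**Definition 1 (Polynomial Tree Kernel).** Let $\psi(x)=(x^\alpha)_{|\alpha|\le p}$. Given matrices $W_j\succeq0$ with $\sum_j\operatorname{tr}W_j<\infty$,

$$k_W(x,x')=\sum_{j\ge0}[\![x^{\le j}=x'^{\le j}]\!]\ \psi(x^{>j})^\top W_j\,\psi(x'^{>j}).$$

This is the covariance of a sum of independent random polynomials, one per cell. For $p=0$ it is the kernel of [1], with interleaved bits and unlimited depth.

To imitate the Matérn GP, we split it into layers by lengthscale. On each cell, we replace the corresponding layer by an independent copy of its Taylor polynomial.

**Definition 2 (Matérn Tree Ensemble).** Let $N$ be a large odd integer. Put

$$\rho=\log N,\qquad \delta_j=2\rho^2\,2^{-j},\qquad p=\lceil N^2\rho^3\rceil.$$

An atom has *level* $j\ge0$ if $\rho2^{-j-1}<t\le\rho2^{-j}$. Let $k_j$ be the part of (3) contributed by these atoms. For $\tau=0,\dots,N-1$, tree $\tau$ has level-$j$ cells of side $N\delta_j$, with a corner at $\tau\delta_0(1,\dots,1)$. All trees use

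$$(W_j)_{\alpha\beta}=\frac{(N\delta_j)^{|\alpha|+|\beta|}}{\alpha!\,\beta!}\,\partial_x^\alpha\partial_{x'}^\beta k_j(0,0)\ +\ N^{-d-1}4^{-\nu j}\,[\![\alpha=\beta,\ |\alpha|<M]\!].$$

Write $T_\tau$ for the kernel matrix of tree $\tau$, and $N^{-d-1}B_\tau$ for the part due to the second term.

Both terms are positive semidefinite. Distinct points eventually occupy distinct cells, so $T_\tau+\Lambda$ is invertible on every design.

Call a tree *good* for a finite set $S$ if, for every $j$, any two points of $S$ at distance less than $\delta_j$ share a level-$j$ cell. The next fact is Chan's shifting argument [3].

**Proposition 1 (Cuts Are Rare).** *A set of diameter less than $\delta_j$ lies in a single level-$j$ cell in all but at most $d$ trees. All but at most $d|S|^2$ trees are good for $S$.*

*Proof.* In each coordinate, the level-$j$ boundaries of tree $\tau$ lie at $\delta_j(2^j\tau+N\mathbb Z)$. Since $N$ is odd, each multiple of $\delta_j$ belongs to exactly one tree. An interval shorter than $\delta_j$ contains at most one such multiple. This proves the first claim. For the second, apply the first to each pair of distinct points, at the largest $j$ for which their distance is less than $\delta_j$. ∎

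Both the ensemble and the polynomials are needed.

**Proposition 2 (Necessary Ingredients).** *Suppose $N$ polynomial tree kernels satisfy $A^{-1}K^{-1}\preceq\frac1N\sum_\tau T_\tau^{-1}\preceq AK^{-1}$ on all noise-free designs, for some constant $A$. Then $N\ge d+1$. If $d\ge2$, none of the kernels has $p=0$.*

*Proof.* One-point designs show that every tree has variance at least $1/(AN)$ everywhere. If $N\le d$, some point $z$ lies on a level-$0$ boundary of every tree, using a different coordinate for each. The two points $z\pm h(1,\dots,1)$ are independent under every tree, so the tree precisions stay bounded as $h\to0$. The Matérn precision does not.

Now take a tree with $p=0$. In each of the $2^{jd}$ level-$j$ cells inside one level-$0$ cell, place two points half a side apart in the first coordinate. Let $y$ list their first coordinates, so that $y^\top K^{-1}y$ is bounded in $j$. Let $v$ be $(-1,1)$ on each pair. Then, for some $c>0$,

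$$y^\top T^{-1}y\ \ge\ \frac{(v^\top y)^2}{v^\top Tv}\ \ge\ \frac{c\,2^{j(d-2)}}{\sum_{i>j}W_i}.$$

This tends to infinity when $d\ge2$. ∎

## 4 Fitting a few points at a time

We first state a finiteness principle on abstract trees. For a vertex $u$ of a finite rooted tree, let $u^-$ be its parent. A *field* $F$ assigns a vector $F_u$ to each vertex, and $\Delta F_u=F_u-F_{u^-}$.

**Definition 3 (Graded Tree Problem).** Let $V$ be a finite-dimensional space with a Euclidean norm $|\cdot|_u$ for each vertex. The norms are *$(L,\kappa)$-graded* if each root-to-leaf path has a decomposition $V=\bigoplus_{a=-L}^LV_a$ into Euclidean spaces such that, along the path, $|X|_u$ is within a factor $\kappa$ of

$$\Big(\sum_a4^{a\cdot\operatorname{depth}(u)}|X_a|^2\Big)^{1/2}.$$

A *problem* gives each non-root vertex a tolerance $\omega_u>0$. It gives each vertex a target $P_u^\circ$ and a seminorm $\|\cdot\|_u$.

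The *edge cost* of a field is $\max_u|\Delta F_u|_u/\omega_u$. For a set $S$ of vertices, its *$S$-cost* is the larger of its edge cost and $\max_{u\in S}\|F_u-P^\circ_u\|_u$. Its *cost* is the $S$-cost with all vertices in $S$.

**Theorem 1 (Finiteness on Graded Trees).** *There are $k_0$ and $C_*$, depending only on $\dim V$, $L$ and $\kappa$, with the following property. Suppose the seminorm at the root is a norm, and every $S$ with $|S|\le k_0$ admits a field of $S$-cost at most $1$. Then some field has cost at most $C_*$.*

The proof is in Appendix A. We now transfer the theorem to Sobolev functions. A level-$j$ *box* is a cube $Q=2^{-j}(z+[0,M+2]^d)$ with $z\in\mathbb Z^d$ and $j\ge0$. Put

$$\|f\|_Q=\max_{|\alpha|\le M}\ \sup_Q\ 2^{-j|\alpha|}|\partial^\alpha f|.$$

**Proposition 3 (A Common Budget Suffices).** *There is $k_0=k_0(d,\nu)$ with the following property. Let $a_Q\ge0$ satisfy $A^2=\sum_Qa_Q^2<\infty$, and let $b_i\ge0$. Suppose that for every $S\subset\{1,\dots,n\}$ with $|S|\le k_0$ there are $C^M$ functions $f_0^S,f_1^S,\dots$ such that*

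$$\|f^S_j\|_Q\le2^{-\nu j}a_Q\ \text{ for all level-}j\text{ boxes},\qquad\Big|y_i-\sum_jf_j^S(x_i)\Big|\le b_i\ \text{ for }i\in S.$$

*Then some $f$ has $\|f\|_{H^s}\lesssim A$ and $|y_i-f(x_i)|\lesssim b_i$ for all $i$.*

*Proof.* The case $A=0$ is trivial. Otherwise we can make every $a_Q$ positive while at most doubling $A$.

We use the tree of B-spline refinement chains, as Yang, Yuan and Zhao [4] do in the plane. Let $\beta_Q\ge0$ be the tensor product cardinal B-spline supported on $Q$. It is $C^M$, and the splines of each level sum to $1$. They satisfy $\beta_Q=\sum_{Q'}h(Q,Q')\beta_{Q'}$, summed over boxes $Q'\subset Q$ of the next level, where

$$h\ge0,\qquad\sum_Qh(Q,Q')=1,\qquad\sum_{Q'}h(Q,Q')=2^d.$$

Fix $J$. A *chain* is a sequence $c=(Q_0,\dots,Q_j)$ of boxes of levels $0,\dots,j\le J$, such that $Q_j$ contains a data point and $h(c)=\prod_lh(Q_{l-1},Q_l)>0$. The weights $h(c)$ of the chains ending at a given occupied box sum to $1$. Chains form a forest under extension. Give each level-$J$ chain one leaf for every $i$ with $x_i\in Q_J$.

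Let $V$ be the polynomials of degree less than $M$. Let $|P|_c$ be the Euclidean norm of $(2^{-j|\alpha|}\partial^\alpha P)_\alpha$ at the centre of $Q_j$. A leaf uses its parent's norm. These norms are graded: on the path to a leaf for $x_i$, let $V_{-a}$ consist of the homogeneous polynomials of degree $a$ in $x-x_i$.

We define a problem on each tree of the forest.

- A chain has $\omega_c=\sum_{l\le j}2^{-M(j-l)}2^{-\nu l}a_{Q_l}$. A leaf has tolerance $A2^{-\nu J}$.
- A root $c$ has target $0$ and norm $|P|_c/\omega_c$.
- A leaf for $x_i$ has the constant target $y_i$ and seminorm $|P(x_i)|/(b_i+A2^{-\nu J})$.
- All other seminorms vanish.

Given at most $k_0$ vertices, let $S$ index the leaves among them. Let $F_c$ be the Taylor polynomial of $\sum_{l\le j}f_l^S$ at the centre of $Q_j$, and let leaves copy their parents. Taylor's theorem gives $|\Delta F_c|_c\lesssim\omega_c$, where we put $\Delta F_c=F_c$ at a root. The error at a leaf indexed by $S$ is at most $b_i+O(A2^{-\nu J})$. By Theorem 1, there is a single field $F$ of cost $O(1)$.

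For that field, put $g_j=\sum_ch(c)\beta_{Q_j}\Delta F_c$, summed over level-$j$ chains, and $f=\sum_{j\le J}g_j$. At a data point, the refinement identity makes the sum telescope:

$$f(x_i)=\sum_{c\text{ of level }J}h(c)\beta_{Q_J}(x_i)F_c(x_i).$$

This is a convex combination, so $|f(x_i)-y_i|\lesssim b_i+A2^{-\nu J}$.

It remains to bound the norm. Let $A_j^2=4^{\nu j}\sum_ch(c)\omega_c^2$, summed over level-$j$ chains. Those passing through a given level-$l$ box have total weight at most $2^{d(j-l)}$. Cauchy–Schwarz therefore gives

$$\sum_jA_j^2\lesssim\sum_Qa_Q^2\sum_{i\ge0}2^{di}\,4^{-(M-\nu)i}\,2^{(M-s)i}\lesssim A^2.$$

By Jensen's inequality and the bounded overlap of the boxes, $\|\partial^\alpha g_j\|_{L^2}\lesssim2^{j(|\alpha|-s)}A_j$ for $|\alpha|\le M$. Hence $\int|\hat g_j|^2w_j\lesssim A_j^2$, where $w_j(\xi)=4^{js}(1+4^{-j}|\xi|^2)^M$.

Since $0<s<M$, we have $\sum_j1/w_j\lesssim(1+|\xi|^2)^{-s}$. Cauchy–Schwarz gives $\|f\|_{H^s}\lesssim A$. Finally, let $J\to\infty$ and take a weak limit. ∎

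## 5 Tree ensemble Gaussian process

**Theorem 2 (Uniform Approximation).** *For every $d$ and $\nu$ there are $N_0$ and $C$ such that, for odd $N\ge N_0$, the ensemble of Definition 2 satisfies (1) on every design, with $\varepsilon=(\log N)^C/N$.*

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $|x|\le\frac12$ and compactly supported in $|x|<1$. Let $\phi(x)=\gamma(x)\chi(x/\rho)$ and $\phi_\theta(x)=\phi((x-z)/t)$. The support of a level-$j$ atom now has diameter less than $\delta_j$. We say a tree *cuts* the atom if this support meets more than one of its level-$j$ cells.

Let $K'$ be the matrix of the kernel $\int_{t\le\rho}\phi_\theta(x)\phi_\theta(x')\,d\theta$. Let $T'_\tau$ be $N^{-d-1}B_\tau$ plus the matrix of

$$\sum_j[\![x^{\le j}=x'^{\le j}]\!]\int_{\text{level }j}\phi_\theta(x)\phi_\theta(x')\,d\theta,$$

using the cells of tree $\tau$. Appendix B shows that $K'$ and $T'_\tau$ are within factors $1\pm1/N$ of $K$ and $T_\tau$. So it suffices to compare $\|y\|_{K'}^2$ with

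$$\mathcal E=\mathbb E_\tau\|y\|_{T'_\tau}^2,$$

where $\mathbb E_\tau$ is the average over trees.

*Upper bound.* Take the optimal coefficients $c(\theta)$ and $e$ in (2) for $K'$. In each tree, copy $c(\theta)$ into every cell that the atom meets. This represents the same $y$. An atom is cut by at most $d$ trees, into at most $2^d$ pieces. Hence

$$\mathcal E\le(1+d2^d/N)\,\|y\|_{K'}^2.$$

*Lower bound.* Take the optimal representation in each tree:

$$y_i=\sum_j\int_{\text{level }j}c_\tau(\theta,x_i^{\le j})\,\phi_\theta(x_i)\,d\theta\ +\ N^{-\frac{d+1}2}\sum_j2^{-\nu j}P_{\tau,x_i^{\le j}}(x_i)\ +\ \sqrt{\lambda_i}\,e_{\tau,i}.$$

Here $c_\tau(\theta,R)$ vanishes unless the atom meets the cell $R$. Each $P_{\tau,R}$ is a polynomial of degree less than $M$, and $|P_{\tau,R}|$ denotes the norm of its coefficients in the coordinates of $R$.

Let $c_\tau(\theta)$ be the single coefficient of $\theta$ if tree $\tau$ does not cut it, and $0$ otherwise. Define

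$$\bar c=\mathbb E_\tau c_\tau,\qquad\bar e=\mathbb E_\tau e_\tau,\qquad v_i^2=\operatorname{Var}_\tau e_{\tau,i},$$

$$v(\theta)^2=\operatorname{Var}_\tau c_\tau(\theta)+\mathbb E_\tau\,[\![\tau\text{ cuts }\theta]\!]\sum_Rc_\tau(\theta,R)^2.$$

Then $\mathcal E=\mathcal E_0+\mathcal E_1$, where

$$\mathcal E_0=\int\bar c^{\,2}d\theta+|\bar e|^2,\qquad\mathcal E_1=\int v^2d\theta+\sum_iv_i^2+\mathbb E_\tau\sum_R|P_{\tau,R}|^2.$$

The averaged coefficients leave a residual

$$y_i'=y_i-\int\bar c(\theta)\phi_\theta(x_i)\,d\theta-\sqrt{\lambda_i}\,\bar e_i.$$

By (2), $\|y-y'\|_{K'}^2\le\mathcal E_0$. We will show that

$$\|y'\|_{K'}^2\lesssim\rho^C\mathcal E_1/N. \tag{4}$$

The triangle inequality and Cauchy–Schwarz then give $\|y\|_{K'}^2\le(1+O(\rho^C/N))\,\mathcal E$, which proves the theorem.

To prove (4), fix a set $S$ of at most $k_0$ data points. Let $\mathbb E^S$ be the average over the trees that are good for $S$. It omits only $O(1)$ trees.

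In a good tree, the points of $S$ in the support of an atom all lie in one cell $R$. Put $c_\tau^S(\theta)=c_\tau(\theta,R)$, or $c_\tau^S(\theta)=c_\tau(\theta)$ if there are no such points. This differs from $c_\tau(\theta)$ only in the trees that cut $\theta$, of which there are at most $d$. Deviations from a mean sum to zero, so Cauchy–Schwarz over the $O(1)$ omitted or cutting trees gives

$$|\mathbb E^Sc_\tau^S(\theta)-\bar c(\theta)|\lesssim N^{-1/2}v(\theta),\qquad|\mathbb E^Se_{\tau,i}-\bar e_i|\lesssim N^{-1/2}v_i. \tag{5}$$

The right-hand sides do not depend on $S$.

For a level-$j$ cell $R$ of a good tree, let

$$\chi_R=1-\prod_{x\in S\cap R}\big(1-\chi((\cdot-x)/\delta_j)\big).$$

This function is $1$ on $S\cap R$ and $0$ on the rest of $S$. Define

$$f_j^S=\int_{\text{level }j}(\mathbb E^Sc^S_\tau-\bar c)\,\phi_\theta\,d\theta\ +\ N^{-\frac{d+1}2}2^{-\nu j}\ \mathbb E^S\sum_{R\text{ of level }j}\chi_RP_{\tau,R}.$$

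By (5), the sum $\sum_jf_j^S(x_i)$ is within $b_i=CN^{-1/2}\sqrt{\lambda_i}\,v_i$ of $y_i'$ on $S$.

We apply Proposition 3 with all boxes dilated by $\delta_0$, which costs a power of $\rho$. A level-$j$ box now has side $(M+2)\delta_j$. The level-$j$ atoms meeting it have $\|\phi_\theta\|_Q\lesssim\rho^M$ and total measure $O(\rho^C4^{-\nu j})$. So the hypothesis holds with

$$a_Q^2=\frac{C\rho^C}N\int_{\theta\text{ meets }Q}v(\theta)^2d\theta\ +\ \frac C{N^{d+1}}\ \mathbb E_\tau\sum_{R:\ \operatorname{dist}(R,Q)\le\delta_j}|P_{\tau,R}|^2,$$

where $\theta$ and $R$ have the same level as $Q$. Each atom is counted $O(1)$ times and each cell $O(N^d)$ times. Thus $\sum_Qa_Q^2\lesssim\rho^C\mathcal E_1/N$. Proposition 3 and (2) now bound $\|y'\|_K^2$, and hence give (4). ∎

We turn to prediction. Let $\mu_\tau$ and $\sigma_\tau^2$ be the predictive mean and variance of tree $\tau$ for a new observation at $x$. The equally weighted generalized product of experts [5, 6] predicts

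$$\tilde\sigma^{-2}=\mathbb E_\tau\,\sigma_\tau^{-2},\qquad\tilde\mu=\tilde\sigma^2\,\mathbb E_\tau\,\sigma_\tau^{-2}\mu_\tau. \tag{6}$$

**Corollary 1 (Predictions).** *Suppose Theorem 2 holds with $\varepsilon\le\frac12$, and the data together with the new observation form a design. Let $\mu$ and $\sigma^2$ be the Matérn predictive mean and variance. Then*

$$|\sigma^2/\tilde\sigma^2-1|\le\varepsilon,\qquad|\tilde\mu-\mu|\le2\varepsilon\sigma\|y\|_K.$$

*If $y\sim\mathcal N(0,K+\Lambda)$, then $\mathbb E(\tilde\mu-\mu)^2\le4\varepsilon^2\sigma^2$.*

*Proof.* Let $\Pi$ and $\tilde\Pi$ be the Matérn precision and the average tree precision on all $n+1$ points. Their last diagonal entries are $\sigma^{-2}$ and $\tilde\sigma^{-2}$, which gives the first claim.

For $z=(y,\mu)$, the last entries of $\Pi z$ and $\tilde\Pi z$ are $0$ and $(\mu-\tilde\mu)/\tilde\sigma^2$. Also $z^\top\Pi z=\|y\|_K^2$. By (1), the two entries differ by at most $\varepsilon\sigma^{-1}\|y\|_K$. Since $\tilde\sigma^2\le2\sigma^2$, the second claim follows.

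Finally, $\tilde\mu-\mu=w^\top y$ for a fixed vector $w$. The second claim holds for all $y$, so $w^\top(K+\Lambda)w\le4\varepsilon^2\sigma^2$. ∎

Algorithm 1 computes these predictions and estimates the training negative log likelihood (NLL). The matrices $W_j$ are one-dimensional integrals that do not depend on the data, and we treat them as precomputed. Rounding down counts as one operation.

> **Algorithm 1.** Matérn regression with a tree ensemble.
>
> **Require:** $n$ data points, $m$ test points, noise variance $\lambda$, ensemble size $N$, depth $q$.
>
> 1. Start $N$ empty tree GPs, keeping levels $0,\dots,q$.
> 2. For $i=1,\dots,n$, compute each tree's prediction $(\mu_{\tau,i},\sigma^2_{\tau,i})$ for $y_i$. Form $\tilde\sigma_i^2$ by (6), then insert $(x_i,y_i)$ into each tree.
> 3. Set $\mathrm{nll}=\frac12\sum_i\big[\mathbb E_\tau(y_i-\mu_{\tau,i})^2/\sigma_{\tau,i}^2+\log(2\pi\tilde\sigma_i^2)\big]$.
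> 4. Return $\mathrm{nll}$ and the prediction (6) at each test point.

**Corollary 2 (Log-Linear Regression).** *Let $0<\varepsilon\le\frac12$, and let all training and test observations have noise variance $\lambda\in(0,1]$. For suitable $N$ and $q$, Algorithm 1 uses*

$$(n+m)\,\log\frac n{\lambda\varepsilon}\cdot\tilde O(\varepsilon^{-6d-1})$$

*operations. Its predictions satisfy the bounds of Corollary 1, and $\mathrm{nll}$ is within $\varepsilon(n+\|y\|_K^2)$ of the Matérn NLL.*

*Proof.* Choose $N=\tilde O(1/\varepsilon)$ so that (1) holds with $\varepsilon/4$. By Appendix B, the levels beyond $q$ contribute trace $O(n\rho^{2\nu}4^{-\nu q})$ on any $n+1$ points. This is at most $\varepsilon\lambda/4$ for some $q=O(\log(n/\lambda\varepsilon))$. So the truncated trees satisfy (1) on all such sets, and the proof of Corollary 1 applies.

By the chain rule for Gaussian densities, the quadratic terms in step 3 sum to $\mathbb E_\tau\|y\|^2_{T_\tau}$ for the truncated trees. Likewise, $\log\det(K+\lambda I)$ is the sum of the logarithms of the sequential Matérn variances. Each is within $2\varepsilon$ of $\log\tilde\sigma_i^2$. This proves the NLL bound.

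Each tree is a linear Gaussian model of the kind in [7]. The state of a cell is the sum of its polynomial and those of its ancestors. It has dimension $r=\binom{p+d}d=\tilde O(\varepsilon^{-2d})$. Store the likelihood of the data below each cell in information form $(H,h)$. Up to a change of polynomial coordinates, a level-$j$ cell sends its parent $(I+HW_j)^{-1}(H,h)$.

An insertion changes the messages on one path. A prediction is a Kalman filter down one path, using the stored messages from the branches. Each takes $O(qr^3)$ operations, after an $O(\log n)$ search for the root. ∎

With $\lambda=1/n$, as in [1], and fixed $\varepsilon$, the total is $O((n+m)\log n)$.

## 6 Related Work

Gaussian models on trees with vector states go back at least to Chou, Willsky and Benveniste [7]. Katzfuss [8] and Chen and Stein [9] build hierarchical covariances from a given kernel. Irving, Fieguth and Willsky [10] reduce block artifacts with overlapping cells. Tzeng, Huang and Cressie [11] average predictions from translated trees, which is the closest method to ours. We know of no guarantee like (1) for these methods.

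Schäfer, Sullivan and Owhadi [12] and Schäfer, Katzfuss and Owhadi [13] prove near-linear bounds for sparse Cholesky factorization. Their dependence on $1/\varepsilon$ is polylogarithmic, which is better than ours. Their theory covers Green's functions of integer-order elliptic operators, with constants depending on how evenly the points are spread. The treatment of additive noise in [13] rests on a decay property that is observed but not proved. Theorem 2 covers the Matérn kernel itself, every smoothness, arbitrary spacing and arbitrary noise. In one dimension, exact fast methods exist for half-integer $\nu$ [14].

Without noise, $\|y\|_K$ is the least Sobolev norm of an interpolant. Fefferman, Israel and Luli [15] compute such norms up to a large constant factor when the integrability exponent exceeds the dimension. For exponent $2$, that means $d=1$. Theorem 2 describes the norm up to a factor $1\pm\varepsilon$ in every fixed dimension.

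Finiteness principles for smooth interpolation are due to Brudnyi and Shvartsman [16] and Fefferman [17]. Shvartsman [18] recast interpolation as the selection of polynomials over cubes of all sizes. Fefferman and Shvartsman [19] proved a finiteness principle on metric trees with one fixed norm, and we borrow their use of Helly's theorem and of patching at a local lengthscale. Theorem 1 must also handle norms whose shapes change without bound along a path. The spline tree in Proposition 3 appears in [4], for second-order Sobolev spaces in the plane.

## 7 Discussion

In fixed dimension, ensembles of polynomial tree kernels approximate the Matérn GP to any relative accuracy, uniformly over datasets. Each member of the ensemble is discontinuous, and each can be solved exactly and independently of the others.

The main open questions are quantitative. Proposition 2 requires only $d+1$ trees for a constant-factor approximation, while our threshold $N_0$ is enormous. We also do not know whether the polynomial degree can be made logarithmic in $1/\varepsilon$.

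## A Proof of Theorem 1

Notation in this appendix is local. We induct on the dimension by dividing out one direction at a time. That direction drifts along the tree, so we need a slightly larger class of problems.

Let $V$ be $(L,\kappa)$-graded. Fields and targets now take values in a space $W$ of dimension $r$, with linear injections $\iota_u:W\to V$ and norms $|P|_u=|\iota_uP|_u$. Let $\epsilon_u$ be the least number such that

$$|\iota_uP-\iota_{u^-}P|_u\le\epsilon_u|P|_{u^-}\quad\text{for all }P.$$

The *defect* $\epsilon$ is the largest sum of the $\epsilon_u$ along a root-to-leaf path.

We prove that Theorem 1 holds for such problems when $\epsilon$ is small enough. The threshold and all constants depend only on $(r,L,\kappa)$. Theorem 1 itself is the case $W=V$, with defect zero.

The case $r=0$ is trivial. Assume the claim for $r-1$ and all $L,\kappa$. We take $\epsilon$ small enough that adjacent norms on $W$ are comparable. Costs scale when fields and targets are scaled together, and we use this freely.

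### A.1 Two tools

Let $\mathcal T_u$ be the subtree rooted at $u$. Write $[v,u]$ for the path from $v$ down to $u$, and $(v,u]$ for that path without $v$. For $k\ge1$, define

$$\Phi_u^k(P)=\max_{S\subset\mathcal T_u,\ |S|\le k}\ \min\{S\text{-cost of }F:\ F\text{ a field on }\mathcal T_u,\ F_u=P\}.$$

With all targets set to zero, this is a seminorm $\|P\|_{u,k}$. We have

$$\Phi_u^k(P+P')\le\Phi_u^k(P)+\|P'\|_{u,k},\qquad\|P-P'\|_{u,k}\le\Phi_u^k(P)+\Phi_u^k(P'),$$

and $\|P-P_u^\circ\|_u\le\Phi_u^k(P)$. Define $\Psi_u^k\ge\Phi_u^k$ and $\|\cdot\|^*_{u,k}$ in the same way, using the whole tree instead of $\mathcal T_u$. The *null cost* of a field is its cost with zero targets.

**Lemma 1 (Helly Step).** *Let $U\subset\mathcal T_v$ and $K\ge(r|U|+1)k$. If $\Phi_v^K(P)\le1$, some field has $F_v=P$, edge cost at most $1$, and $\Phi_u^k(F_u)\le1$ for all $u\in U$. The same holds for $\Psi$ on the whole tree. It also holds without a prescribed value, if every $K$-element or smaller set $S$ admits a field of $S$-cost at most $1$.*

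*Proof.* For $|S|\le k$, consider the restrictions to $U$ of the permitted fields with $S$-cost at most $1$. These form a convex subset of $W^U$. Any $r|U|+1$ of these subsets meet, so all of them meet by Helly's theorem. ∎

A nonzero $P$ has *speed at least $a$* at $u$ if, for every root-to-leaf path through $u$, the component of $\iota_uP$ in $\bigoplus_{b<a}V_b$ has norm at most $\frac12|P|_u$. Every nonzero vector has speed at least $-L$. None has speed at least $L+1$.

Fix a vertex $v$ and a vector $P_0$ of speed at least $a$ there, with $|a|\le L$. Put

$$\ell(u)=2^{a\cdot\operatorname{dist}(v,u)}|P_0|_v.$$

**Lemma 2 (Growth Along a Path).** *Let $D$ be a field on $[v,u]$. Put $x_w=|D_w|_w/\ell(w)$ and $\beta=\sum_{w\in(v,u]}|\Delta D_w|_w/\ell(w)$. For the decomposition of any root-to-leaf path through $u$:*

1. *$\max_wx_w\lesssim x_v+x_u+\beta$.*
2. *The component of $\iota_uD_u$ in $\bigoplus_{b\le a}V_b$ has $|\cdot|_u$-norm $\lesssim(x_v+\beta+\epsilon x_u)\,\ell(u)$.*
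3. *The component of $\iota_vD_v$ in $\bigoplus_{b\ge a}V_b$ has $|\cdot|_v$-norm $\lesssim(x_u+\beta+\epsilon x_v)\,\ell(v)$.*

*Proof.* The field $X_w=\iota_wD_w$ satisfies $\sum_w|\Delta X_w|_w/\ell(w)\lesssim\beta+\epsilon\max_wx_w$. Divide the diagonal norm of Definition 3 by $\ell(w)$. In this norm, a fixed vector in grades $b\le a$ does not grow down the path, and one in grades $b\ge a$ does not grow up the path.

Sum the increments from $v$ for the first kind of component, and from $u$ for the second. This bounds their normalized sizes by constant multiples of $x_v+\beta+\epsilon\max x_w$ and $x_u+\beta+\epsilon\max x_w$. For small $\epsilon$ we obtain item 1, and substituting it gives the others. ∎

### A.2 Solving while one direction dominates

We will choose small constants $\delta\ll\eta$. Let $B(u)$ be the set of endpoints $D_u$ of fields on $[v,u]$ with $|D_v|_v\le\delta\ell(v)$ and edge cost at most $1$. It is compact, convex and symmetric. Given $k$, put

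$$\varrho(u)=\max\{|P|_u:\ P\in B(u),\ \|P\|_{u,k}\le1\},\qquad\beta(u)=\sum_{w\in(v,u]}\frac{\omega_w}{\ell(w)}.$$

Let $\Omega$ be the largest subtree rooted at $v$ on which $\beta(u)\le\delta$ and $\varrho(u)\le\eta\ell(u)$. Thus, for $u\in\Omega$ and $t>0$,

$$X\in tB(u)\ \text{ and }\ \|X\|_{u,k}\le t\quad\Longrightarrow\quad|X|_u\le t\eta\ell(u). \tag{7}$$

An *exit* is a vertex outside $\Omega$ whose parent is inside. It is *spent* if $\beta(u)>\delta$, and *overtaken* otherwise.

At an overtaken exit, let $P_1$ attain $\varrho(u)>\eta\ell(u)$. By Lemma 2(2), its component in grades $b\le a$ has norm at most $C(\delta/\eta+\epsilon)|P_1|_u$. We take $\delta/\eta$ and $\epsilon$ small enough that this is at most $\frac14|P_1|_u$. In particular, $P_1$ has speed at least $a+1$.

**Lemma 3 (One Stage).** *For suitable constants $\eta$ and $\delta$, and small enough defect, every $k$ has a $K$ with the following property. Suppose $\|P_0\|_{v,K}\le1$. Then, for any targets and any $P$ with $\Phi_v^K(P)\le1$, some field on $\Omega$ has $F_v=P$, edge cost $O(1)$, and $\Phi_u^k(F_u)\lesssim1$ throughout.*

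*Proof.* Let $\bar k$ be the finiteness number for $(r-1,2L,\kappa^2)$. Put $K=(r\max(\bar k,2)+1)k$.

*Reference values.* For each $u\in\Omega$, Lemma 1 gives a field starting at $P$, with edge cost at most $1$, whose value $Y_u$ at $u$ has $\Phi^k_u(Y_u)\le1$. Define $Z_u$ likewise from $P_0$, with zero targets. Lemma 2(3) and the speed of $P_0$ give

$$|Z_u|_u\ge c_0\ell(u)$$

for a constant $c_0>0$. Lemma 1 with $U=\{u^-,u\}$, followed by (7), gives $|\Delta Z_u|_u\lesssim\eta\ell(u)$.

Suppose $F_v=P$, the edge cost of $F$ is at most $1$, and $\Phi_u^k(F_u)\le1$ at some $u\in\Omega$. Then

$$|F_w-Y_w|_w\lesssim\eta\ell(w)\quad\text{for all }w\in[v,u]. \tag{8}$$

To see this, take $F'$ from Lemma 1 with $U=\{w,u\}$. By (7), $|F'_w-Y_w|_w\le2\eta\ell(w)$ and $|F'_u-F_u|_u\le2\eta\ell(u)$. Now apply Lemma 2(1) to $F-F'$.

*An improvement step.* Let $\Omega'\subset\Omega$ be a subtree rooted at $v$. Call a field $G$ on $\Omega'$ an *$A$-guide* if $G_v=P_0$, its edge cost is at most $A$, and $|G_u-Z_u|_u\le A\eta\ell(u)$ throughout.

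We claim there is $C_1$, independent of $A$, with the following property. If $\eta,\delta,\epsilon$ are small in terms of $A$, every $A$-guide yields a field $F$ on $\Omega'$ with $F_v=P$, edge cost at most $C_1$, and

$$|F_u-Y_u|_u\le C_1\eta\ell(u),\qquad\Phi_u^k(F_u)\le C_1+\tfrac12\|G_u\|_{u,k}. \tag{9}$$

To prove this, we divide out $G$. Assume $(A+1)\eta\le c_0/2$, so that $c_0\ell(u)/2\le|G_u|_u\le2|Z_u|_u$. Define

$$N_uX=\frac{\langle X,G_{u^-}\rangle_{u^-}}{|G_{u^-}|_{u^-}^2}\,\Delta G_u,\qquad\text{so that}\qquad|N_uX|_u\lesssim\frac{A\omega_u}{\ell(u)}|X|_{u^-}.$$

For small $A\delta$, the map $I+N_u$ is invertible. It sends $G_{u^-}$ to $G_u$. Let $\pi_v$ be the quotient map onto $\bar W=W/\mathbb RP_0$, and set $\pi_u=\pi_{u^-}(I+N_u)^{-1}$. The kernel of $\pi_u$ is $\mathbb RG_u$.

The space $V\otimes V$ is $(2L,\kappa^2)$-graded. Embed $\bar W$ in it by

$$\bar\iota_u(\pi_uX)=\tfrac1{\sqrt2}\big(\iota_uX\otimes\iota_uG_u-\iota_uG_u\otimes\iota_uX\big).$$

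This vector has norm $|G_u|_u\operatorname{dist}_u(X,\mathbb RG_u)$.

Every element of $\bar W$ equals $\pi_{u^-}X$ for some $X$ orthogonal to $G_{u^-}$ at $u^-$. For that $X$, we have $\pi_uX=\pi_{u^-}X$. Comparing the two embeddings factor by factor gives $\bar\epsilon_u\lesssim\epsilon_u+A\omega_u/\ell(u)$. The new defect is therefore $O(\epsilon+A\delta)$, which we make small enough for the induction hypothesis.

Give the quotient problem tolerances $|G_u|_u\omega_u$ and targets $\bar Y_u=\sum_{w\in(v,u]}\pi_w\Delta Y_w$. At $u\ne v$, use the seminorm

$$\bar X\ \mapsto\ \min_{\pi_uE=\bar X}\ \max\Big(\|E\|_{u,k},\ \frac{|E|_u}{\eta\ell(u)}\Big).$$

At $v$, use an arbitrarily large multiple of a norm. If $F=Y+D$ and $\bar F_u=\bar Y_u+\pi_uD_u$, then

$$\Delta\bar F_u=\pi_u(\Delta F_u-N_uD_{u^-}). \tag{10}$$

Given $S\subset\Omega'$ with $|S|\le\bar k$, take $F$ from Lemma 1 with $U=S$. On the paths from $v$ to $S$, (8) gives $|N_uD_{u^-}|_u\lesssim A\eta\omega_u\lesssim\omega_u$. Also $D_v=0$, and $\|D_u\|_{u,k}\le2$ on $S$. Continue $\bar F$ constantly off these paths. Its $S$-cost is $O(1)$, independently of $A$.

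By induction, one field $\bar F$ has cost at most a constant $C_0$. Letting the multiple at the root tend to infinity and taking a limit, we may assume $\bar F_v=0$.

Now lift this field. Put $D_v=0$. Going down the tree, choose $D_u$ with $\pi_uD_u=\bar F_u-\bar Y_u$ so that $\Delta F_u-N_uD_{u^-}$ is orthogonal to $G_u$ at $u$, where $F=Y+D$. By (10),

$$|\Delta F_u-N_uD_{u^-}|_u\le C_0\omega_u.$$

The vertex constraints give $D_u=E_u+c_uG_u$, with $\|E_u\|_{u,k}\le C_0$ and $|E_u|_u\le C_0\eta\ell(u)$.

Put $C_1=9C_0+8$. We show $|D_u|_u\le C_1\eta\ell(u)$ by induction on depth. If this holds at the ancestors of $u$, and $AC_1\eta$ is small, then $F$ has edge cost at most $C_0+1$ on $[v,u]$. Hence $D_u\in(C_0+2)B(u)$. Also $G_u-Z_u\in(A+1)B(u)$. Apply (7) to

$$E_u+c_uZ_u=D_u-c_u(G_u-Z_u),$$

whose seminorm $\|\cdot\|_{u,k}$ is at most $C_0+|c_u|$. We get

$$|c_u|\,|Z_u|_u\le\big(2C_0+2+(A+1)|c_u|\big)\eta\ell(u).$$

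Since $(A+1)\eta\ell(u)\le\frac12|Z_u|_u$, it follows that $|c_u||Z_u|_u\le(4C_0+4)\eta\ell(u)$. This proves the bound on $D_u$. It also gives $|c_u|\le\frac12$ for small $\eta$, and (9) follows.

*Constructing a guide.* With zero targets and $P=P_0$, we can take $Y=Z$. The improvement step then turns an $A$-guide into a $C_1$-guide. Extending a $C_1$-guide to a child, by copying the parent's value, gives an $O(C_1)$-guide, because $|\Delta Z_u|_u\lesssim\eta\ell(u)$.

Fix $A$ to be this last bound. Then choose $\eta$, then $\delta$, then the threshold for $\epsilon$. Starting at $v$, alternate extension and improvement to obtain a guide on all of $\Omega$. By (9), finitely many further improvements give $\|G_u\|_{u,k}\le3C_1$ everywhere. One more application, with the given targets and $P$, proves the lemma. ∎

### A.3 Zero targets

**Lemma 4 (Null Fields).** *There is $K$ such that, whenever $\|P_0\|_{v,K}\le1$, some field on $\mathcal T_v$ has $G_v=P_0$ and null cost $O(1)$.*

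*Proof.* We use downward induction on the speed $a$ of $P_0$, with a number $K_a$ for each speed. The case $a=L+1$ is vacuous, and we put $K_{L+1}=1$.

Apply Lemma 3 with zero targets, $P=P_0$ and $k=(r+1)K_{a+1}$. This determines $K_a$ and gives a field $G$ on $\Omega$. By (7) applied to $\delta G$, we have $|G_u|_u\lesssim\ell(u)$. Here and below, constants may depend on the now fixed $\delta$ and $\eta$. By Lemma 1, extend $G$ to each exit with edge cost $O(1)$ and $\|G_u\|_{u,K_{a+1}}\lesssim1$.

Let $\zeta_u=\max(0,1-\beta(u)/\delta)$. Since $|\Delta\zeta_u|\le\omega_u/(\delta\ell(u))$, the field $\zeta G$ has null cost $O(1)$. It vanishes at spent exits, and we continue it by zero below them.

At an overtaken exit, $|G_u|_u\lesssim\ell(u)\lesssim|P_1|_u$. For a large constant $t$, both $tP_1$ and $\zeta_uG_u+tP_1$ have speed at least $a+1$. Both have seminorm $\|\cdot\|_{u,K_{a+1}}\lesssim1$. Extend them by induction, and subtract the extensions. ∎

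Now assume that the seminorm at the root is a norm. Let $R(u)$ be the largest value of $|G_u|_u$ over fields on the whole tree with null cost at most $1$. Then $0<R(u)<\infty$, and $R(u)\lesssim R(u^-)+\omega_u$. For a large enough constant $k_1$,

$$|P|_u\lesssim R(u)\,\|P\|^*_{u,k_1}. \tag{11}$$

To see this, suppose $\|P\|^*_{u,k_1}\le1$. Regard the path from $u$ up to the root as a tree rooted at $u$. It is graded, with the grades negated, and its defect and edge costs change only by constant factors. Give each vertex $w$ on it the seminorm $\|\cdot\|_{w,K}$, with $K$ from Lemma 4.

Lemma 1 for $\Psi$ verifies the hypothesis of Lemma 4 on this path. So $P$ extends along the path with edge cost $O(1)$ and $\|G_w\|_{w,K}\lesssim1$. Lemma 4 in the original tree then extends $G$ into every branch off the path. This proves (11).

### A.4 Completing the induction

Assume the hypothesis of Theorem 1, with $k_0$ large. By Lemma 1, choose new targets satisfying $\Psi_u^{k_1}\le1$, and use the new seminorms $\frac12\|\cdot\|^*_{u,k_1}$.

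By Lemma 1 again, the new problem satisfies the same hypothesis for sets of any prescribed constant size, provided $k_0$ is large enough. A field of bounded cost for the new problem has bounded cost for the old one. The fields defining $R$ still have null cost at most $1$. We work with the new problem, keeping the old $R$.

Define a height function by $h=0$ at the root and $\Delta h_u=\omega_u/R(u^-)$.

*Local solutions.* We claim that each speed $a$ has constants $K_a$ and $c_a>0$ with the following property. Suppose $P_0$ has speed at least $a$ at $v$, with $\|P_0\|_{v,K_a}\le1$ and $|P_0|_v\ge\alpha R(v)$ for some $0<\alpha\le1$. Then, for any targets, every $P$ with $\Phi_v^{K_a}(P)\le1$ extends with cost $O(1)$ to

$$\{u\in\mathcal T_v:\ h_u-h_v\le c_a\alpha\}.$$

Use downward induction on $a$, applying Lemma 3 with $k=(r+1)K_{a+1}$. Scaling a field that attains $R(u)$ by $\delta\alpha$ shows that $\varrho(u)\ge\delta\alpha R(u)$ for all $u\in\mathcal T_v$. So $\alpha R\lesssim\ell$ on $\Omega$, and every exit satisfies $\beta(u)\lesssim(h_u-h_v)/\alpha$.

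For small $c_a$, the required region therefore contains no spent exit. At an overtaken exit, extend the field by one edge using Lemma 1. Then continue by induction, with $P_1$ and $\delta\alpha$ in place of $P_0$ and $\alpha$. This covers the region if $c_a\le\delta c_{a+1}$, and proves the claim.

Apply the claim with $a=-L$, $\alpha=1$, a vector $P_0$ attaining $R(v)$, and $P$ supplied by Lemma 1. For a constant $c>0$, every $v$ then has a field of cost $O(1)$ on $\{u\in\mathcal T_v:h_u-h_v\le2c\}$.

*Patching.* For each integer $i$, every component of the slab $\{u:|h_u-ic|<c\}$ lies in such a region. So the slab carries a field $F^i$ of cost $O(1)$. Put

$$\zeta^i_u=\max(0,\,1-|h_u/c-i|),\qquad F_u=\sum_i\zeta_u^iF_u^i.$$

The weights sum to $1$, so $F$ satisfies every vertex constraint up to a constant.

Fix an edge from $u^-$ to $u$. Compare the local solutions with a field of $\{u^-,u\}$-cost at most $1$. By (11), whenever both values are defined,

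$$|F_u^{i'}-F_{u^-}^i|_u\lesssim R(u^-)+\omega_u.$$

The increment $\Delta F_u$ equals $\sum_i\min(\zeta_u^i,\zeta_{u^-}^i)\Delta F_u^i$ plus a nonnegative combination of these differences. The total weight of that combination is $O(\min(1,\omega_u/R(u^-)))$. Hence $|\Delta F_u|_u\lesssim\omega_u$, and $F$ has cost $O(1)$. ∎

## B Truncation errors

We prove the comparisons used in Section 5. Call a quantity *negligible* if it is $O(N^{-A})$ for every fixed $A$. Since $\gamma-\phi$ vanishes on $|x|\le\rho/2$, each fixed derivative satisfies

$$|\partial^\alpha(\gamma-\phi)(x)|\lesssim e^{-\rho^2/32}e^{-|x|^2/8}. \tag{12}$$

The factor $e^{-\rho^2/32}$ is negligible.

**The Matérn kernel.** Up to a common constant, the spectral densities behind $K$ and $K'$ are

$$\int_0^\infty t^{2s-1}e^{-t^2}|\hat\gamma(t\xi)|^2dt\qquad\text{and}\qquad\int_0^\rho t^{2s-1}e^{-t^2}|\hat\phi(t\xi)|^2dt.$$

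The range $t>\rho$ contributes a fraction $O(e^{-\rho^2/2})$ of the first. By (12), $\big||\hat\gamma|^2-|\hat\phi|^2\big|$ is at most a negligible multiple of $(1+|\xi|^2)^{-M}$. Since $M>s$,

$$\int_0^\infty t^{2s-1}e^{-t^2}(1+t^2|\xi|^2)^{-M}dt\lesssim(1+|\xi|^2)^{-s}.$$

So the two densities agree to negligible relative error, uniformly in $\xi$. The quadratic forms of $K$ and $K'$ therefore do too.

**The tree kernels.** For a level-$j$ cell $R$ and a level-$j$ atom $\theta$, let $\gamma_{\theta,R}$ be the degree-$p$ Taylor polynomial of $\gamma_\theta$ at the centre of $R$. The first term of $W_j$ contributes $\int_{\text{level }j}\gamma_{\theta,R}(x)\gamma_{\theta,R}(x')\,d\theta$ on $R$.

Put $e_{\theta,R}=\gamma_{\theta,R}-\phi_\theta$. Let $\|\cdot\|_R$ be the $C^M$ norm on $R$ in the coordinates $x^{>j}$. We claim that

$$\int_{\text{level }j}\|e_{\theta,R}\|_R^2\,d\theta\le\zeta\,4^{-\nu j},\qquad\text{with }\zeta\text{ negligible uniformly in }j. \tag{13}$$

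Measure lengths in units of $t$ from the centre of $R$, so that its side is at most $4N\rho$. For complex $w$, we have $|\gamma(w-z)|\le e^{-|z|^2/4+|w|^2/2}$. Cauchy's estimates on a ball of radius $O(N\rho)$ bound the Taylor error and its first $M$ derivatives on $R$ by

$$C\,2^{-p}\,e^{CN^2\rho^2}e^{-|z|^2/4}.$$

Since $p\ge N^2\rho^3$, the prefactor is negligible. Combine this with (12) and integrate over $z$ and $t$. Changing units and integrating cost only powers of $N$, which proves (13).

It follows that level $j$ contributes variance $O(\rho^{2\nu}4^{-\nu j})$ at each point, as used in Corollary 2.

Now fix $v\in\mathbb R^n$. For a level-$l$ cell $R'$, let $m(R')$ be the Euclidean norm of the vector $\big(\sum_{x_i\in R'}v_i(x_i^{>l})^\alpha\big)_{|\alpha|<M}$. Then

$$v^\top B_\tau v=\sum_l\ \sum_{R'\text{ of level }l}4^{-\nu l}m(R')^2.$$

Expand a $C^M$ function $e$ on $R$ as a telescoping series of its Taylor polynomials of degree $M-1$ on successive subcells. The term on a subcell of level $j+l$ has coefficient norm $O(2^{-Ml}\|e\|_R)$. There are $2^{dl}$ such subcells, so

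$$2^{-\nu j}\Big|\sum_{x_i\in R}v_ie(x_i)\Big|\ \lesssim\ \|e\|_R\sum_{l\ge0}2^{-(M-s)l}\Big(\sum_{\substack{R'\subset R\\ \text{level }j+l}}4^{-\nu(j+l)}m(R')^2\Big)^{1/2}.$$

Square this and apply Cauchy–Schwarz in $l$. Using (13) and summing over all cells gives

$$\sum_R\int\Big(\sum_{x_i\in R}v_i\,e_{\theta,R}(x_i)\Big)^2d\theta\ \lesssim\ \zeta\,v^\top B_\tau v,$$

where each integral is over atoms of the same level as $R$.

By the triangle inequality, $(v^\top T_\tau v)^{1/2}$ and $(v^\top T'_\tau v)^{1/2}$ differ by $O\big((\zeta\,v^\top B_\tau v)^{1/2}\big)$. Both matrices dominate $N^{-d-1}B_\tau$, so the relative difference is negligible. ∎
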